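\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Ll}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\title{The Feature Speed Inequality: a sharp limit on backward-feature alignment for every optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chizat and Netrapalli showed that the speed of feature learning under gradient descent (GD) is governed by the angle $\theta_v$ between the feature update and the backward pass at layer $v$, and that $\cos\theta_v=\Theta(v^{-1/2})$ in wide ReLU MLPs at initialization. We determine how much of this degeneracy another optimizer can remove. Let $\psi_v$ be the angle between a weight update and the balanced gradient step. We prove that, in the large width limit, all updates simultaneously satisfy $\cos\theta_v\cos\psi_v\le 2/\sqrt v$. The constant $2$ is optimal, GD attains $\sqrt{3/2}$, and we compute the whole trade-off curve at large depth. The bound is a case of a stronger inequality, in which layers farther than $1/\cos^2\theta_v$ below $v$ are exponentially discounted. If all $L$ layers must contribute equally and stay aligned, the trade-off worsens to $\cos^2\theta\cos\psi=O(1/L)$, and we construct updates that attain this order. For linear ResNets, a branch scale $O(1/\sqrt L)$ is necessary for any update to keep both angles non-degenerate. At finite width $m$, the $O(v^{-1/2})$ bound persists up to depths of order $m$ and fails beyond.
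\end{abstract}

\section{Introduction}

The backward pass of a neural network indicates the direction in which each hidden feature vector should move. A weight update generally moves it in another direction. Chizat and Netrapalli~\cite{CN} call the discrepancy the \emph{backward-feature angle} (BFA) and derive hyper-parameter (HP) scalings from it. In a ReLU MLP of depth $L$ and width $m$, with all layers contributing equally to the loss decay, its cosine is of order $L^{-1/2}$. This is the origin of their output scale $\sqrt L/m$.

Their analysis covers GD only, which they list as a limitation. One could hope that the degeneracy is a defect of GD, and that a moderate change of direction, through preconditioning or second-order information, would repair it. We show that it would not. In their setting (one input, random initialization, infinitesimal step), no update of a deep MLP is well aligned with the gradient both in weight space and in feature space. For a given angle in weight space, the best update improves the feature alignment by a factor of at most $\sqrt{8/3}$, asymptotically, over GD with the early layers frozen.

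\paragraph{Contributions}
\begin{itemize}
\item We prove the \emph{feature speed inequality} (Thm.~\ref{thm:main}). It holds for all updates at once, including those computed with full knowledge of the weights. It implies $\cos^2\theta_v\cos^2\psi_v\le 8/(\kappa v)$, where $\kappa$ is the spectral variance of a one-layer Jacobian ($\kappa=2$ for Gaussian ReLU MLPs).
\item In Section~\ref{sec:frontier}, we identify the optimal updates and the exact trade-off between the two angles at large depth. In particular the constant $8$ is sharp (Thm.~\ref{thm:frontier}).
\item In Section~\ref{sec:balanced}, we impose the balanced contributions property of~\cite{CN} and ask for alignment throughout the network. The exponent then changes, and we give a matching construction (Thm.~\ref{thm:balanced}).
\item In Section~\ref{sec:finite}, we drop the large width limit for Gaussian ReLU MLPs and locate the end of the $v^{-1/2}$ law at $v\asymp m$ (Thm.~\ref{thm:finite}). Section~\ref{sec:HP} draws the consequences for HP scalings.
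\end{itemize}

\paragraph{Related work}
The BFA estimate for MLPs in~\cite{CN} rests on a moment computation for GD by Jelassi et al.~\cite{J}. At the output layer, the cosine of the BFA is known in computational neuroscience as \emph{target alignment}. It has been used to compare backpropagation with predictive coding and target propagation~\cite{Song,OLB}, the latter being related to Gauss--Newton methods~\cite{Meu}. The angle between an update and the gradient is a standard diagnostic for such rules~\cite{Lil}. These works analyze particular algorithms. We know of no earlier depth-dependent bound that relates the two angles for all of them.

The growth with depth of the spectral variance of Jacobians is due to Pennington et al.~\cite{PSG}. Hayase and Karakida~\cite{HK} described the single-input tangent kernel by iterated free convolutions, and we start from the same recursion. With constant learning rates, its fixed point is a critical \emph{free perpetuity}. Belinschi, Ko{\l}odziejek and Szpojankowski~\cite[Thm.~1.5]{BKS} found the $t^{-1/2}$ tail of such objects, which is equivalent to the small-$\eta$ asymptotics $\sqrt{2\eta/\kappa}$ in Prop.~\ref{prop:dim} at infinite depth and $\rho=1$. Our arguments need an inequality valid at every depth and scale, its extension to exponentially weighted layers, and the finite-depth profile. We also use the sign-flipping argument of Hanin and Nica~\cite{HN}, expected characteristic polynomials as in finite free probability~\cite{MSS}, and Kolmogorov's weak-type inequality for conjugate functions~\cite{Kol}.

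\paragraph{Notations}
We write $[a:b]=\{a,\dots,b\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The last hidden layer has index $n=L-1$. The abbreviation w.h.p.\ means with probability tending to $1$ as $m\to\infty$, all other parameters being fixed. Limits in $m$ are in probability.

\section{Two angles for an arbitrary update}

Fix an input $g_0\ne0$. We consider networks with hidden features $f_1,\dots,f_n\in\RR^m$ given by
\[
f_1=W_1g_0,\qquad f_\ell=af_{\ell-1}+W_\ell g_{\ell-1}\quad(\ell\in[2:n]),\qquad \Ll=\mathrm{loss}(W_Lg_n).
\]
A \emph{ReLU MLP} has $a=0$ and $g_\ell=\max\{0,f_\ell\}$, with derivative $0$ at $0$. A \emph{linear ResNet} with branch scale $\beta\in(0,1]$ has $a=\sqrt{1-\beta^2}$ and $g_\ell=\beta f_\ell$. Set
\[
X_\ell=\frac{\partial f_\ell}{\partial f_{\ell-1}},\qquad J_{v,\ell}=X_v\cdots X_{\ell+1}\quad(J_{v,v}=I),\qquad b_\ell=\Big(\frac{\partial\Ll}{\partial f_\ell}\Big)^{\!\top}.
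\]
Then $b_\ell=J_{v,\ell}^\top b_v$, and the gradient in $W_\ell$ is $\nabla_\ell\Ll=b_\ell g_{\ell-1}^\top$.

An \emph{update} is any family of weight velocities $(\dot W_\ell)$. It acts on the features through $u_\ell=\dot W_\ell g_{\ell-1}$, by $\dot f_v=\sum_{\ell\le v}J_{v,\ell}u_\ell$. Define the \emph{contribution} and the \emph{effort} of layer $\ell$ as
\begin{equation}\label{eq:ce}
c_\ell=-\langle\nabla_\ell\Ll,\dot W_\ell\rangle=-b_\ell^\top u_\ell,\qquad
e_\ell=\|\nabla_\ell\Ll\|\,\|\dot W_\ell\|\ \ge\ \|b_\ell\|\,\|u_\ell\|.
\end{equation}
The effort is the loss decay that the layer would produce by following its gradient at the same speed. Any $u_\ell$ is realized, with equality in~\eqref{eq:ce}, by $\dot W_\ell=u_\ell g_{\ell-1}^\top/\|g_{\ell-1}\|^2$. We use this choice whenever we specify an update through $(u_\ell)$.

The loss decay due to the first $v$ layers is $P_v=\sum_{\ell\le v}c_\ell=-b_v^\top\dot f_v$. When $P_v>0$, define
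\begin{equation}\label{eq:angles}
\cos\theta_v=\frac{P_v}{\|b_v\|\,\|\dot f_v\|},\qquad
\cos\psi_v=\frac{P_v}{\big(v\sum_{\ell\le v}e_\ell^2\big)^{1/2}}.
\end{equation}
The first angle is the BFA. For GD, the first identity is the feature speed formula of~\cite{CN}. To interpret the second, call \emph{balanced GD} the update $\dot W_\ell=-\nabla_\ell\Ll/\|\nabla_\ell\Ll\|^2$, which up to a common factor uses the scale invariant learning rates of~\cite{CN}. Then $\psi_v$ is the angle between our update and balanced GD, in the metric $\sum_{\ell\le v}\|\nabla_\ell\Ll\|^2\|\dot W_\ell\|^2$ for which the latter is steepest descent. When the gradient norms of the layers are equal, it is the Euclidean angle.

Either angle can be made zero. Balanced GD has $\psi_v=0$. Solving $\dot f_\ell=-\ell\, b_\ell/\|b_\ell\|^2$ for $(u_\ell)$ gives $\theta_v=0$ and $c_v=1$ at every layer. So a lower bound has to involve both angles. The following form of ridge duality links them.

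\begin{lemma}[Duality]\label{lem:dual}
Let $\eta_1,\dots,\eta_v>0$ and $K_v=\sum_{\ell\le v}\eta_\ell J_{v,\ell}J_{v,\ell}^\top$. Every update satisfies
\begin{equation}\label{eq:dual}
P_v^2\le b_v^\top K_v(I+K_v)^{-1}b_v\cdot\Big(\|\dot f_v\|^2+\sum_{\ell\le v}\frac{\|u_\ell\|^2}{\eta_\ell}\Big),
\end{equation}
with equality for $u_\ell=-\eta_\ell J_{v,\ell}^\top(I+K_v)^{-1}b_v$.
\end{lemma}
\begin{proof}
Let $y=(I+K_v)^{-1}b_v$. Since $b_v=K_vy+y$, we have $b_v^\top\dot f_v=(K_vy)^\top\dot f_v+\sum_\ell(J_{v,\ell}^\top y)^\top u_\ell$. Apply Cauchy--Schwarz and use $\|K_vy\|^2+\sum_\ell\eta_\ell\|J_{v,\ell}^\top y\|^2=b_v^\top K_vy$. The stated update has $\dot f_v=-K_vy$, which is the equality case.
\end{proof}

The matrix $K_v$ is the backward to feature kernel (BFK) of~\cite{CN}, with the factors $\|g_{\ell-1}\|^2$ absorbed in $\eta_\ell$. Here the $\eta_\ell$ are free parameters, unrelated to the update under study.

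\section{Quantifying the effective dimension of the BFK}

From now on we make the following assumption.
\begin{itemize}
\item[(H)] The weight matrices are independent. The entries of $W_1$ and of $W_L$ are iid centered Gaussians, with arbitrary positive variances. The hidden weights follow one row of Table~\ref{tab}. The loss is linear and nonzero.
\end{itemize}
A scalar output with any loss of nonzero derivative is also covered, since this only multiplies all $b_\ell$ by a common factor.

\begin{table}[h]
\centering
\caption{The three models and their constant $\kappa\in(0,2]$.}\label{tab}
\begin{tabular}{lll}
\toprule
Architecture & Hidden weights & $\kappa$\\
\midrule
ReLU MLP & iid $\mathcal N(0,2/m)$ entries & $2$\\
ReLU MLP & $\sqrt2\,\times$ Haar orthogonal & $1$\\
Linear ResNet & iid $\mathcal N(0,1/m)$ entries & $\beta^2(2-\beta^2)$\\
\bottomrule
\end{tabular}
\end{table}

For a law $\nu$ on $\RR_+$, let $H_\nu(s)=\int\frac{st}{1+st}\,d\nu(t)$, and let $S_\nu(h)=\frac{1-h}{h}H_\nu^{-1}(h)$ for $0<h<1-\nu(\{0\})$. This is the $S$-transform evaluated at $-h$. It is multiplicative under free multiplicative convolution~\cite{BV}, that is,
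\begin{equation}\label{eq:mult}
H_{\nu\boxtimes\mu}^{-1}(h)=S_\nu(h)\,H_\mu^{-1}(h).
\end{equation}
Let $\mathcal A$ be the event that every hidden layer has an active neuron. For MLPs it has probability $(1-2^{-m})^n$, and the backward pass vanishes outside it. For ResNets it is the sure event.

\begin{lemma}\label{lem:model}
For statements about $(X_2,\dots,X_n,b_n)$ on $\mathcal A$ that do not depend on the orthonormal bases of the hidden layers, we may assume that these variables are independent, that $b_n$ is isotropic, and that the $X_\ell$ have a common law invariant under orthogonal conjugation. For MLPs, $X_\ell=W_\ell\Pi_{\ell-1}$, where $\Pi_{\ell-1}$ is an independent, uniformly rotated, diagonal matrix of iid Bernoulli$(1/2)$ gates. The spectral law of $X_\ell^\top X_\ell$ converges to a law $\nu$ whose transform $S=S_\nu$ satisfies
\begin{equation}\label{eq:S}
\kappa h\le 1-\frac1{S(h)}\le\frac{\kappa h}{1-h}.
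\end{equation}
\end{lemma}

The proof is in the appendix. We use three standard consequences.
\begin{itemize}
\item[(F1)] The $X_\ell$ have bounded operator norms w.h.p.\ and are asymptotically $*$-free, being independent and orthogonally invariant~\cite{CS}. We write $\tau$ for the limit of $\frac1m\tr$.
\item[(F2)] If $J$ is a product of $k$ consecutive $X_\ell$, then
\[
\tau(JJ^\top)=1,\qquad\tau((JJ^\top)^2)=1+\kappa k,\qquad\tau((JJ^\top)^3)\le\tfrac32(1+\kappa k)^2.
\]
Indeed, \eqref{eq:S} gives $1/S(h)=1-\kappa h-\sigma h^2+O(h^3)$ with $\sigma\ge0$. By Lagrange inversion, the $p$-th moment of $\nu^{\boxtimes k}$ is $\frac1p[z^{p-1}](1+z)^pS(-z)^{-pk}$. For $p=3$ this is $1+3\kappa k+\kappa^2k(3k-1)/2-k\sigma$.
\item[(F3)] The direction of $b_v$ is uniform and independent of $X_2,\dots,X_v$. Hence $b_v^\top Mb_v/\|b_v\|^2-\frac1m\tr M\to0$ for any matrix $M$ of bounded operator norm that depends only on $X_2,\dots,X_v$. In particular $\|b_\ell\|/\|b_v\|\to1$.
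\end{itemize}

By (F3), the first factor in~\eqref{eq:dual} is governed by the normalized effective dimension $\tau(K_v(I+K_v)^{-1})$. The key estimate is that this quantity can stay small at all depths, even when early layers receive exponentially large weights.

\begin{proposition}[Effective dimension]\label{prop:dim}
Let $\eta>0$, $\rho\in(0,1]$ and $\eta_\ell=\eta\rho^{-(v-\ell)}$. There are numbers $0=h_0<h_1<\dots<h_v=\tau(K_v(I+K_v)^{-1})$ whose increments $\Delta_\ell=h_\ell-h_{\ell-1}$ satisfy
\begin{equation}\label{eq:rec}
\Delta_{\ell+1}=\rho\,S(h_\ell)\,\Delta_\ell\quad(1\le\ell<v),\qquad\Delta_v=\eta(1-h_v).
\end{equation}
Moreover, for every $v$,
\begin{equation}\label{eq:dim}
h_v\le\frac{1-\rho}{\kappa}+\sqrt{\frac{2\eta}{\kappa}}.
\end{equation}
\end{proposition}
\begin{proof}
We have $K_1=\eta_1I$ and $K_{\ell+1}=\eta_{\ell+1}I+X_{\ell+1}K_\ell X_{\ell+1}^\top$. By (F1), the limiting spectral law $\mu_{\ell+1}$ of $K_{\ell+1}$ is $\nu\boxtimes\mu_\ell$ shifted by $\eta_{\ell+1}$. Start from $s_v=1$ and $h_v=H_{\mu_v}(1)$, and define for $\ell=v-1,\dots,1$
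\[
t_\ell=\frac{s_{\ell+1}}{1+s_{\ell+1}\eta_{\ell+1}},\qquad h_\ell=H_{\nu\boxtimes\mu_\ell}(t_\ell),\qquad s_\ell=\frac{t_\ell}{S(h_\ell)}.
\]
By~\eqref{eq:mult}, $h_\ell=H_{\mu_\ell}(s_\ell)$. The factorization $1+s_{\ell+1}(\eta_{\ell+1}+z)=(1+s_{\ell+1}\eta_{\ell+1})(1+t_\ell z)$ gives
\[
1-h_\ell=(1+s_{\ell+1}\eta_{\ell+1})(1-h_{\ell+1}),
\]
and this also holds for $\ell=0$. Therefore $\Delta_\ell=\eta_\ell s_\ell(1-h_\ell)>0$ and $\Delta_{\ell+1}=\eta_{\ell+1}t_\ell(1-h_\ell)$, which proves~\eqref{eq:rec}.

Let $y_\ell=h_\ell-(1-\rho)/\kappa$ and $q=\kappa/(2\rho)$. We may assume $y_v>0$. Let $j\ge1$ be the first index with $y_j>0$. By~\eqref{eq:S} and~\eqref{eq:rec},
\[
\rho\Delta_\ell\le(1-\kappa h_\ell)\Delta_{\ell+1}=(\rho-\kappa y_\ell)\Delta_{\ell+1}.
\]
For $j\le\ell<v$ this gives $\Delta_{\ell+1}\ge\Delta_\ell$, and then
\[
\Delta_{\ell+1}-\Delta_\ell\ge2qy_\ell\Delta_{\ell+1}\ge qy_\ell(\Delta_{\ell+1}+\Delta_\ell)=q(y_{\ell+1}y_\ell-y_\ell y_{\ell-1}).
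\]
Sum over $\ell$ and use $y_jy_{j-1}\le0$ to get $\Delta_v\ge qy_vy_{v-1}=qy_v(y_v-\Delta_v)$. Since $\Delta_v\le\eta(1-y_v)$ and $\kappa\le2$, it follows that
\[
\tfrac\kappa2y_v^2\le\Delta_v\big(\rho+\tfrac\kappa2y_v\big)\le\eta(1-y_v)(1+y_v)\le\eta.\qedhere
\]
\end{proof}

\section{The Feature Speed Inequality}

\subsection{A lower bound for all updates}

\begin{theorem}[Feature speed inequality]\label{thm:main}
Assume (H) and fix $\lambda\in[0,1)$ and $\varepsilon\in(0,1)$. W.h.p., for every $v\in[1:n]$ and every update with $P_v>0$,
\begin{equation}\label{eq:main}
\sum_{\ell\le v}\exp\big(-\lambda\kappa(v-\ell)\cos^2\theta_v\big)\,e_\ell^2\ \ge\ (1-\varepsilon)\,\frac{(1-\lambda)^3}{8(1+\lambda)}\;\kappa\cos^2\theta_v\;P_v^2.
\end{equation}
In particular, taking $\lambda=0$, uniformly over these updates,
\begin{equation}\label{eq:product}
\cos^2\theta_v\,\cos^2\psi_v\le\frac{8+o(1)}{\kappa v},
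\qquad\text{equivalently}\qquad
\|\dot f_v\|\ge\sqrt{\frac{\kappa}{8+o(1)}}\;\frac{P_v^2}{\|b_v\|\big(\sum_{\ell\le v}e_\ell^2\big)^{1/2}}.
\end{equation}
\end{theorem}
\begin{proof}
Fix $v$. Write $x=\cos^2\theta_v$, and let $Q$ be the left-hand side of~\eqref{eq:main}. If $\kappa vx\le1$, then $P_v\le\sum_\ell e_\ell$ and Cauchy--Schwarz give $Q\ge\exp(-1)P_v^2/v\ge\kappa xP_v^2/8$.

For $x\in[1/(\kappa v),1]$, form $K_v$ as in Prop.~\ref{prop:dim}, with $\rho=\exp(-\lambda\kappa x)$ and $\eta=\kappa(1-\lambda)^2x^2/8$. Then~\eqref{eq:dim} gives
\[
h_v\le\lambda x+(1-\lambda)x/2=(1+\lambda)x/2.
\]
Each $\eta_\ell$ increases with $x$, hence so does $K_v(I+K_v)^{-1}$ in the psd order. Fix $\delta>0$ and apply (F3) on a fine finite grid of values of $x$. W.h.p., for all $x$ in this interval and all $\ell\le v$,
\[
b_v^\top K_v(I+K_v)^{-1}b_v\le(1+\delta)\frac{(1+\lambda)x}{2}\|b_v\|^2,\qquad\|b_v\|^2\le(1+\delta)\|b_\ell\|^2.
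\]
This event does not depend on the update. On it, \eqref{eq:ce}, \eqref{eq:angles} and~\eqref{eq:dual} yield
\[
P_v^2\le(1+\delta)\frac{(1+\lambda)x}{2}\Big(\frac{P_v^2}{x}+(1+\delta)\frac Q\eta\Big).
\]
Rearranging, with $\delta$ small in terms of $\lambda$ and $\varepsilon$, gives $Q\ge(1-\varepsilon)\frac{1-\lambda}{1+\lambda}\frac\eta xP_v^2$, which is~\eqref{eq:main}.
\end{proof}

To read~\eqref{eq:main}, put $N=1/(\kappa\cos^2\theta_v)$ and $\lambda=1/2$. Then
\[
P_v\le10\sqrt N\Big(\sum_{\ell\le v}\exp\Big(-\frac{v-\ell}{2N}\Big)e_\ell^2\Big)^{1/2}.
\]
Up to the constant and the exponential tail, this is the Cauchy--Schwarz bound for a network in which only the last $N$ layers are trained. Alignment at the single layer $v$ thus limits the use that can be made of all earlier layers. Note also that the second form of~\eqref{eq:product} bounds the feature speed without reference to any angle.

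\subsection{Optimal updates and the exact trade-off}\label{sec:frontier}

We first record the performance of GD. Take $\eta_\ell\equiv1$. Freeness gives $\tau(K_\ell)=\ell$ and $\operatorname{Var}(\mu_{\ell+1})=\operatorname{Var}(\mu_\ell)+\kappa\ell^2$. By (F3), balanced GD therefore has
\begin{equation}\label{eq:GD}
\tan^2\theta_v\to\frac{\operatorname{Var}(\mu_v)}{v^2}=\kappa\,\frac{(v-1)(2v-1)}{6v}.
\end{equation}
If it is applied only to the layers $[v-N+1:v]$, then~\eqref{eq:GD} holds with $N$ in place of $v$ on the right, and $\cos^2\psi_v=N/v$. For large $\kappa N$ this gives $\kappa v\cos^2\theta_v\cos^2\psi_v\to3$, against the upper bound $8$.

The gap is closed by the \emph{damped update}, defined as the equality case of Lem.~\ref{lem:dual} with $\eta_\ell\equiv\eta$. It is the Levenberg--Marquardt step for moving $f_v$ along $-b_v$.

\begin{theorem}[Exact trade-off]\label{thm:frontier}
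Assume (H).
\begin{itemize}
\item[(i)] For $\eta,\varepsilon>0$, w.h.p.\ no update exceeds the damped update by $\varepsilon$ in both $\cos\theta_v$ and $\cos\psi_v$.
\item[(ii)] Fix $\omega\in(0,\pi/2)$ and let $\eta=2\omega^2/(\kappa v^2\cos^2\omega)$. As $m\to\infty$ and then $\kappa v\to\infty$, the damped update satisfies
\[
\kappa v\cos^2\theta_v\to\frac{2\omega\tan\omega}{1-R(\omega)},\qquad
\cos^2\psi_v\to\frac{\sin\omega\cos\omega}{\omega R(\omega)},\qquad
R(\omega)=\frac{\omega+\sin\omega\cos\omega}{2\sin\omega\,(\cos\omega+\omega\sin\omega)}.
\]
\end{itemize}
\end{theorem}

As $\omega\to0$ the two limits tend to $3$ and $1$, the values for GD. As $\omega\to\pi/2$, the second tends to $0$ and $R\to1/2$, so their product $2\sin^2\omega/(R(1-R))$ tends to $8$. Hence the constant in~\eqref{eq:product} cannot be lowered in any of the three models, and the curve in (ii) gives the best BFA for each limiting value of $\cos\psi_v$ in $(0,1)$.

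\subsection{Balanced contributions}\label{sec:balanced}

Freezing layers violates the balanced contributions property (BC) of~\cite{CN}, which requires all $c_\ell$ to be of the same order. Keeping (BC) together with alignment at many layers is quadratically more expensive.

\begin{theorem}[Trade-off under (BC)]\label{thm:balanced}
Assume (H).
\begin{itemize}
\item[(i)] W.h.p., every update with $0<\max_{\ell\le n}c_\ell\le B\min_{\ell\le n}c_\ell$ satisfies
\[
\cos\psi_n\cdot\min_{n/2\le v\le n}\cos^2\theta_v\le\frac{60B}{\kappa n}.
\]
\item[(ii)] For every integer $N$ with $1/\kappa\le N\le n$, there is an update such that $c_\ell\to1$ for all $\ell\le n$ and, w.h.p.,
\[
\cos\psi_n\ge\frac{N}{10n},\qquad\min_{1\le v\le n}\cos^2\theta_v\ge\frac{10^{-4}}{\kappa N}.
\]
\end{itemize}
\end{theorem}
\begin{proof}[Proof of (i)]
Rescale the update so that $c_\ell\in[1,B]$, and let $x$ be the minimum in the statement. By Thm.~\ref{thm:main} with $\lambda=1/2$, for each $v\in[n/2,n]$,
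\[
\sum_{\ell\le v}\exp(-\kappa x(v-\ell)/2)\,e_\ell^2\ge\kappa xv^2/100.
\]
Sum over these $v$. Since $\sum_{k\ge0}\exp(-\kappa xk/2)\le4/(\kappa x)$ and $\sum_vv^2\ge n^3/8$, we get $\sum_{\ell\le n}e_\ell^2\ge\kappa^2x^2n^3/3200$. With $P_n\le Bn$, this gives $\cos^2\psi_n\le3200B^2/(\kappa xn)^2$.
\end{proof}

The update in (ii) is built in the appendix. It cuts the network into blocks of $N$ layers. Each block performs balanced GD, and in addition takes a gradient step on the squared norm, measured at its exit, of the misaligned feature motion that it received. The second step has asymptotically no effect on the loss and removes a fixed fraction of that motion.

\section{Beyond the large width limit}\label{sec:finite}

So far the width tends to infinity first, as in~\cite{CN}. The next result holds at every width and depth.

\begin{theorem}[Finite width]\label{thm:finite}
Consider the Gaussian ReLU MLP under (H). There is an absolute constant $C$ such that for all $m\ge2$, all $L$ and all $v\in[1:n]$:
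\begin{itemize}
\item[(i)] With probability at least $1-Cv/m$, every update with $P_v>0$ satisfies $\cos\theta_v\cos\psi_v\le80/\sqrt v$.
\item[(ii)] Balanced GD satisfies $\PP(\tan\theta_v\ge t\sqrt m\mid\mathcal A)\le34/t$ for all $t>0$.
\end{itemize}
\end{theorem}

By (i), a width that is a large multiple of the depth suffices for the obstruction. By (ii), balanced GD keeps $\cos\theta_v\gtrsim m^{-1/2}$ and $\cos\psi_v=1$ at any depth. So on $\mathcal A$ the bound in (i) fails when $v/m\to\infty$, and so does the estimate $\cos\theta_v=\Theta(v^{-1/2})$ for GD itself.

\section{Consequences for HP scalings}\label{sec:HP}

\paragraph{MLPs} Let the entries of $W_L$ have standard deviation $\sigma_L$, and let the loss have a unit gradient. At large width $\|b_v\|=\Theta(\sqrt m\,\sigma_L)$. Suppose that the first $n$ layers produce a loss decay $P_n=\Theta(1)$ and that $\|\dot f_n\|=O(\sqrt m)$, so that the entries of $f_n$ move at bounded speed in quadratic mean. Then~\eqref{eq:product} forces
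\[
\sigma_L=\Omega\big(\cos\psi_n\cdot\sqrt L/m\big).
\]
The output scale $\sqrt L/m$ proposed in~\cite{CN} for GD is therefore the smallest possible for any optimizer with $\cos\psi_n=\Omega(1)$. Orthogonal initialization only changes the constant. Keeping the mean-field scale $\sigma_L=1/m$ requires $\cos\psi_n=O(L^{-1/2})$. If moreover (BC) holds and $\|\dot f_v\|=O(\sqrt m)$ for all $v$, it requires $\cos\psi_n=O(1/L)$, by Thm.~\ref{thm:balanced}.

\paragraph{ResNets} For linear ResNets $\kappa\ge\beta^2$, so $\cos\theta_n\cos\psi_n=O(1/(\beta\sqrt L))$. The condition $\beta=O(1/\sqrt L)$, shown in~\cite{CN} to be sufficient for GD, is thus necessary for any update to keep both cosines of order one. For $\beta=c/\sqrt L$ and $L\to\infty$, \eqref{eq:GD} gives $\cos\theta_n\to(1+2c^2/3)^{-1/2}$ for balanced GD. The existence of such a limit was suggested in~\cite{CN} from experiments on ReLU ResNets, with a conjectured decay $c^{-1/2}$. In the linear case the decay is $c^{-1}$.

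\section{Conclusion}

In deep random networks, the BFA can be improved substantially only by updates that are nearly orthogonal to the gradient. We have found the exact trade-off at one layer, and its order when all layers take part. Like the BFA estimates of~\cite{CN}, our results concern one input, the initialization, and infinitesimal steps. They do not cover ReLU ResNets, whose gates are correlated across layers. It would be interesting to know whether training weakens the inequality, by correlating the backward pass with the leading eigenvectors of the BFK.

\appendix
\section{Deferred proofs}

\begin{proof}[Proof of Lem.~\ref{lem:model}]
\emph{MLPs.} With $D_\ell$ the diagonal matrix of gates, $X_\ell=W_\ell D_{\ell-1}$ and $b_n=D_nW_L^\top\nabla\mathrm{loss}$. Fix a pattern $D=(D_1,\dots,D_n)$ with all $D_\ell\ne0$, and run the forward pass with these gates frozen. Almost surely, the resulting vectors $f^D_\ell$ have no zero entry.

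Let $\Sigma_1,\dots,\Sigma_n$ be diagonal sign matrices, and let $\Sigma_0$ and $\Sigma_L$ be identities. The map $W_\ell\mapsto\Sigma_\ell W_\ell\Sigma_{\ell-1}$ preserves the law of the weights, sends $f^D_\ell$ to $\Sigma_\ell f^D_\ell$, and acts on the frozen network as a change of bases. Exactly one of the $2^{mn}$ choices of signs makes $D$ the true gate pattern. Hence, for any bounded basis-independent $F$,
\[
\E[F(W,D)\,\mathbf 1\{D\text{ is the true pattern}\}]=2^{-mn}\,\E[F(W,D)].
\]
So on $\mathcal A$ we may take the gates iid and independent of the weights, as in~\cite{HN}. An independent Haar change of basis in each hidden layer leaves the law of the weights unchanged and turns $D_\ell$ into $\Pi_\ell$. This proves the distributional claims.

The law $\frac12(\delta_0+\delta_2)$ has transform $\frac{1-h}{1-2h}$, and the square Marchenko--Pastur law has transform $\frac1{1-h}$. So $1-1/S(h)$ equals $\frac h{1-h}$ for orthogonal weights and $2h$ for Gaussian weights.

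\emph{ResNets.} Here $X_\ell=aI+\beta W_\ell$ and the distributional claims are immediate. By~\cite[Thm.~1.1]{DS}, the limit $\nu$ exists and $w=\int(t+1/s)^{-1}d\nu(t)$ solves
\[
\frac1w=\frac{a^2}{1+\beta^2w}+\frac{1+\beta^2w}{s}\qquad(s>0).
\]
With $h=H_\nu(s)$ and $T=1/S(h)$, we have $w=s(1-h)=h/T$. The equation becomes
\[
T=\beta^2(1-h)+\frac{a^2}{1+\beta^2h/T},\qquad\text{that is,}\qquad1-T=\beta^2h\Big(1+\frac{a^2}{T+\beta^2h}\Big).
\]
The first form gives $T+\beta^2h\le1$. It also gives $\beta^2h/T\le h/(1-h)$, and hence $T\ge1-h$. Inserting $1-h\le T+\beta^2h\le1$ in the second form proves~\eqref{eq:S} with $\kappa=\beta^2(1+a^2)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:frontier}]
Normalize $\|b_v\|=1$. Let $K=\sum_{\ell\le v}J_{v,\ell}J_{v,\ell}^\top$ and $H(\eta)=\tau(\eta K(I+\eta K)^{-1})$. By (F3), the damped update has
\[
P_v\to H,\qquad\|\dot f_v\|^2\to H-\eta H',\qquad\sum_{\ell\le v}e_\ell^2\to\eta^2H'.
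\]
With $R_v=\eta H'/H$, this gives
\begin{equation}\label{eq:damped}
\cos^2\theta_v\to\frac H{1-R_v},\qquad\cos^2\psi_v\to\frac H{v\eta R_v}.
\end{equation}
By Lem.~\ref{lem:dual} and (F3), uniformly over all updates with $P_v>0$,
\[
\frac1{\cos^2\theta_v}+\frac1{v\eta\cos^2\psi_v}\ge\frac{1-o(1)}H.
\]
The limits in~\eqref{eq:damped} achieve equality, which proves (i).

For (ii), use Prop.~\ref{prop:dim} with $\rho=1$, and set
\[
r=\kappa v^2\eta=\frac{2\omega^2}{\cos^2\omega},\qquad y_\ell=\kappa vh_\ell,\qquad p_\ell=\kappa v^2\Delta_\ell.
\]
By~\eqref{eq:dim}, $y_\ell\le\sqrt{2r}$, so $h_\ell\to0$ uniformly as $\kappa v\to\infty$. Since $S\ge1$, we have $0<p_\ell\le p_v=r(1-h_v)$. By~\eqref{eq:S}, $S(h)-1=\kappa h(1+O(h))$ with an absolute constant. Thus~\eqref{eq:rec} reads
\[
y_\ell-y_{\ell-1}=p_\ell/v,\qquad p_{\ell+1}-p_\ell=(1+o(1))\,y_\ell p_\ell/v.
\]
As functions of $t=\ell/v$, the interpolations of $y$ and $p$ are uniformly bounded and Lipschitz. Every limit point solves $y''=yy'$ on $[0,1]$, with $y(0)=0$, $y'\ge0$ and $y'(1)=r$. Hence $y'=y'(0)+y^2/2$, and $y'(0)>0$ because otherwise $y\equiv0$. Writing $y'(0)=2w^2$, we get $y(t)=2w\tan(wt)$ with $0<w<\pi/2$. The condition $y'(1)=r$ forces $w=\omega$.

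So $\kappa vH\to2\omega\tan\omega$ for every $r>0$. The functions $r\mapsto\kappa vH$ are concave and their limit is differentiable, so their derivatives converge too. Therefore
\[
R_v\to\frac{d\log(\omega\tan\omega)}{d\log(\omega^2/\cos^2\omega)}=R(\omega).
\]
We have $R(\omega)<1$ because $\sin2\omega>2\omega\cos2\omega$. Substituting in~\eqref{eq:damped} proves (ii).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:balanced}(ii)]
Normalize $\|b_n\|=1$, so that $\|b_\ell\|\to1$ for all $\ell$. All estimates below hold up to terms that vanish as $m\to\infty$. Put $\bar b_\ell=b_\ell/\|b_\ell\|^2$, $\Gamma=\kappa N\ge1$ and $\alpha=1/(12N\Gamma)$.

\emph{Construction.} We treat the blocks $[s+1:t]$, with $s=0,N,2N,\dots$ and $t=s+N$, in order. Write $\dot f_s=-P_s\bar b_s+y_s$, so that $y_s\perp b_s$. For $\ell$ in the block, set
\[
u_\ell=-\bar b_\ell-\alpha J_{t,\ell}^\top J_{t,s}\,y_s.
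\]
In the first block, all terms containing $y_0$ or $P_0$ are zero. In a final incomplete block, the terms containing $\alpha$ are omitted. For $v$ in the block, $\dot f_v=z_v+M_vy_s$ with
\[
z_v=-P_sJ_{v,s}\bar b_s-\sum_{\ell=s+1}^vJ_{v,\ell}\bar b_\ell,\qquad
M_v=J_{v,s}-\alpha\sum_{\ell=s+1}^vJ_{v,\ell}J_{t,\ell}^\top J_{t,s}.
\]
We prove by induction over the blocks that $P_s\to s$ and $\|y_s\|\le48s\sqrt{2\Gamma}$.

\emph{Contributions.} Condition on $b_n$ and $X_{s+1},\dots,X_n$, which determine $b_s$. Conjugating $X_2,\dots,X_s$ by an orthogonal matrix $O$ that fixes $b_s$ preserves their law and sends $y_s$ to $Oy_s$. So $y_s$ is conditionally isotropic in $b_s^\perp$. Its inner product with any bounded vector fixed by the conditioning tends to $0$, so $c_\ell\to1$ in the block. Likewise, if a polynomial $M$ in $X_{s+1},\dots,X_n$ and their transposes is given, then $\|My_s\|=|M|_2\|y_s\|+o(1)$, where $|M|_p=\tau((M^\top M)^{p/2})^{1/p}$.

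\emph{Contraction.} By (F2) and (F3), $\|J_{v,\ell}b_\ell\|^2=b_v^\top(J_{v,\ell}J_{v,\ell}^\top)^2b_v\to1+\kappa(v-\ell)\le2\Gamma$. Hence $\|z_v\|\le v\sqrt{2\Gamma}$. By (F2), every Jacobian within the block has $|J|_6^6\le6\Gamma^2$. H\"older's inequality for Schatten norms then gives $|J_{v,\ell}J_{t,\ell}^\top J_{t,s}|_2\le\sqrt6\,\Gamma$, so $|M_v|_2\le1+\sqrt6/12$. By freeness,
\[
|J_{t,\ell}^\top J_{t,s}|_2^2=\tau\big((J_{t,\ell}^\top J_{t,\ell})^2J_{\ell,s}J_{\ell,s}^\top\big)=1+\kappa(t-\ell).
\]
The sum of these numbers over the block is $N+\kappa N(N-1)/2\ge N\Gamma/2$, since $\kappa\le2$. Expanding the square,
\[
|M_t|_2^2\le1-\alpha N\Gamma+6(\alpha N\Gamma)^2=\tfrac{23}{24}\le\big(\tfrac{47}{48}\big)^2.
\]
Thus $\|y_t\|\le\|\dot f_t\|\le(t+47s)\sqrt{2\Gamma}\le48t\sqrt{2\Gamma}$, which closes the induction.

\emph{Angles.} For every $v$ we have $P_v\to v$ and
\[
\|\dot f_v\|\le\big(1+48(1+\sqrt6/12)\big)v\sqrt{2\Gamma}\le85v\sqrt\Gamma.
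\]
So $\cos^2\theta_v\ge10^{-4}/\Gamma$ w.h.p. Finally, $e_\ell\le1+\alpha\sqrt{2\Gamma}\cdot48n\sqrt{2\Gamma}=1+8n/N\le9n/N$, so $\cos\psi_n\ge N/(10n)$ w.h.p.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:finite}(i)]
We may assume $v\le m$. The claim is vacuous outside $\mathcal A$, so it suffices to bound its failure probability in the independent model of Lem.~\ref{lem:model}, given $b_v\neq0$.

\emph{A determinant bound.} For a fixed psd matrix $A$, let $E_k(A)$ be the sum of its principal $k\times k$ minors, so that $\det(I+A)=\sum_kE_k(A)$. Averaging over the gates multiplies $E_k$ by $2^{-k}$. By Cauchy--Binet, averaging over the Gaussian matrix multiplies it by $(2/m)^km!/(m-k)!$. Hence
\[
\E\,E_k(X_\ell AX_\ell^\top)=E_k(A)\prod_{j<k}\Big(1-\frac jm\Big)\le E_k(A)\exp\Big(-\frac{k(k-1)}{2m}\Big).
\]
For $\gamma\ge0$ and integers $k\ge0$, we have $-\frac{k(k-1)}{2m}\le-\gamma k+\gamma+\frac{m\gamma^2}2$. Therefore
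\[
\E\det(I+X_\ell AX_\ell^\top)\le\exp(\gamma+m\gamma^2/2)\,\det(I+\exp(-\gamma)A).
\]
Take $\eta_\ell\equiv1$, so that $\det(I+sK_{\ell+1})\le\exp(ms)\det(I+sX_{\ell+1}K_\ell X_{\ell+1}^\top)$. For a real $N\ge1$, let $s_j=(N+j)^{-2}$ and $\gamma_j=\log(s_j/s_{j+1})\le2/(N+j)$. Applying the two inequalities to $s_jK_{v-j}$ for $j=0,1,\dots$ gives
\[
\log\E\det(I+N^{-2}K_v)\le\sum_{j<v}\Big(ms_j+\frac{m\gamma_j^2}2+\gamma_j\Big)\le\frac{6m+2v}N\le\frac{8m}N.
\]

\emph{The quadratic form.} Write $b_v/\|b_v\|=z/\|z\|$ with $z$ standard Gaussian and independent of $K_v$. Let $M_N=K_v(N^2I+K_v)^{-1}$. By Gaussian integration and Jensen's inequality,
\[
\E\exp(z^\top M_Nz/2)=\E\det(I+N^{-2}K_v)^{1/2}\le\exp(4m/N).
\]
So $\PP(z^\top M_Nz>10m/N)\le\exp(-m/N)\le N/m$. Also $\PP(\|z\|^2<m/2)\le8/m$. Outside an event of probability $(2v+8)/m$, we thus have $b_v^\top M_Nb_v\le20\|b_v\|^2/N$ for all $N\ge1$ of the form $v2^{-i}$ with $i\ge0$ an integer.

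\emph{Backward norms.} As $\ell$ decreases, $\|b_\ell\|^2/\|b_v\|^2$ is a product of iid factors distributed as $\frac2m\sum_{i\le m}d_i\xi_i^2$, with independent Bernoulli$(1/2)$ variables $d_i$ and standard Gaussians $\xi_i$. These factors have mean $1$ and variance $5/m$. By the maximal inequality for martingales, $\min_{\ell\le v}\|b_\ell\|^2\ge\|b_v\|^2/2$ outside an event of probability $4((1+5/m)^v-1)=O(v/m)$.

\emph{Conclusion.} Outside these events, Lem.~\ref{lem:dual} with $\eta_\ell\equiv N^{-2}$ gives, for every update with $P_v>0$ and every $N$ as above,
\[
1\le\frac{20}N\Big(\frac1x+\frac{2N^2}{v\cos^2\psi_v}\Big),\qquad x=\cos^2\theta_v.
\]
If $x\le40/v$ the claim is clear. Otherwise one of these $N$ lies in $[40/x,80/x)$. It gives $\cos^2\psi_v\le80N/v\le80^2/(xv)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:finite}(ii)]
In the model of Lem.~\ref{lem:model}, condition on the ranks of the $\Pi_\ell$, all positive, and on the matrices $A_\ell=J_{v,\ell}J_{v,\ell}^\top$, which are almost surely nonzero. Then $b=b_v/\|b_v\|$ is uniform on the sphere. For balanced GD, $-\dot f_v$ is a positive multiple of
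\[
w(b)=\frac1v\sum_{\ell\le v}\frac{A_\ell b}{b^\top A_\ell b}.
\]
Since $b^\top w(b)=1$, the projection of $w(b)$ on $b^\perp$ has norm $\tan\theta_v$. Let $b'$ be uniform on the unit sphere of $b^\perp$ and let $Z=w(b)^\top b'$. Given $b$, the variable $Z^2$ has mean $\tan^2\theta_v/(m-1)$ and second moment at most three times its squared mean. By the Paley--Zygmund inequality, $\PP(|Z|\ge\tan\theta_v/\sqrt{2m}\mid b)\ge1/12$.

The law of $(b,b')$ is unchanged if we rotate the pair within its plane by an independent uniform angle $\varphi$. Let $b_\varphi=b\cos\varphi+b'\sin\varphi$. A nonzero psd form on this plane can be written $b_\varphi^\top A_\ell b_\varphi=a_\ell|1-\zeta_\ell e^{2i\varphi}|^2$ with $a_\ell>0$ and $|\zeta_\ell|\le1$. After rotation, $Z$ becomes
\[
\frac1{2v}\sum_{\ell\le v}\partial_\varphi\log(b_\varphi^\top A_\ell b_\varphi)=\operatorname{Im}F(e^{2i\varphi}),\qquad F(z)=\frac1v\sum_{\ell\le v}\frac{1+\zeta_\ell z}{1-\zeta_\ell z}.
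\]
We finish with the classical proof of Kolmogorov's inequality. On the unit disc, $\operatorname{Re}F\ge0$ and $F(0)=1$. For $r>0$, the function $F/(F+r)$ is bounded and analytic. Its real part is nonnegative, and is at least $1/2$ where $|F|\ge r$. The mean value property gives $\PP(|Z|\ge r)\le2/(1+r)$. With $r=t/\sqrt2$, we conclude that $\PP(\tan\theta_v\ge t\sqrt m)\le24\sqrt2/t\le34/t$.
\end{proof}

\end{document}
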